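# Critical Points of Convex Quadratic Functions on $\ell_p$ Balls: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate proximal method for DC functions looks for a point at which the $\varepsilon$-subdifferentials of the two convex components meet. We determine the complexity of this task for the maximization of a convex quadratic function, with a linear term, over the unit ball of $\ell_p^n$. The data and $\varepsilon$ are rational and written in binary, and $p\in[1,\infty]$ is fixed and either rational or infinite. The problem is solvable in polynomial time for $p=1$ and $p=2$. We prove that it is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ for every other $p$. Hardness therefore occurs on smooth strictly convex balls, and for exponents arbitrarily close to 2. We deduce the classification for biaffine functions on a product of two such balls.

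*Mathematics subject classification:* 90C26, 90C60, 68Q17, 65K10.

*Key words:* DC programming, Critical points, Convex maximization, $\ell_p$ norms, CLS-completeness.

## 1. Introduction

The proximal method for a difference of convex functions is due to Sun, Sampaio and Candido [24]. Moudafi and Maingé [21] proved that its approximate version PMDC has critical cluster points when the errors are summable and the primal and dual iterates are bounded. They tested it by maximizing convex functions over squares and over a Euclidean disc. A few iterations sufficed in both geometries, and they proposed to look for bundle and quasi-Newton improvements. This raises the question of which geometries allow any method to reach a critical point quickly. The $\ell_p$ balls form the natural family containing both test sets. Convex maximization over them is also the setting of Boyd's power method [9] and of the work of Pham Dinh Tao on matrix norms [22] that preceded the DC algorithm.

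On the Euclidean ball a quadratic function can be globally maximized in polynomial time [25]. Global maximization is NP-hard for $p>2$ [16] and, by duality with the $2\to4$ norm, for $p=4/3$ [5]. These results say nothing about critical points, whose computation belongs to the class CLS of total search problems. Fearnley, Goldberg, Hollender and Savani proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [13], and that finding a KKT point of a quadratic function on a box is CLS-complete [14]. The latter theorem was extended to the simplex [15], to multilinear quadratics [2] and to unary coefficients [12]. These four results on quadratic programs use a polyhedral feasible set and an indefinite objective.

Our aim is to settle the question for convex quadratic objectives on all $\ell_p$ balls with rational or infinite exponent. Only $p=1$ and $p=2$ are tractable, unless every problem in CLS can be solved in polynomial time. The two sides of $p=2$ need different arguments. For $p<2$ we construct an instance with a single, highly degenerate critical point and unfold it into a hard instance. For $p>2$ we use the equilibrium measure of a Riesz kernel to make the ball imitate a box. The imitation has only inverse polynomial accuracy, so we first prove a hardness result that tolerates such errors.

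For proper closed convex functions $g,h$ on $\mathbb R^n$, consider the problem and its dual
$$\min_x\ g(x)-h(x),\qquad\qquad \min_w\ h^*(w)-g^*(w).\tag{1.1}$$
Recall that $w\in\partial_\varepsilon g(x)$ means $g(z)\ge g(x)+\langle w,z-x\rangle-\varepsilon$ for all $z$. We call $x$ *$\varepsilon$-critical* if
$$\partial_\varepsilon g(x)\cap\partial_\varepsilon h(x)\ne\emptyset.\tag{1.2}$$
Every $w$ in this intersection is then $\varepsilon$-critical for the dual problem.

We write $B_p$ for the unit ball of $\|\cdot\|_p$, $\delta_C$ for the indicator function of a set $C$, and $\|\cdot\|$ for the Euclidean norm. Exponents are fixed, and rational or infinite. We denote by $r$ the conjugate exponent of $p$ and put $\psi(t)=\operatorname{sgn}(t)|t|^{r-1}$. When $r=1$, $\psi(0)$ stands for any number in $[-1,1]$. The letter $L$ denotes a bound of the form $2^{\mathrm{poly}(\text{input size})}$, which may change from line to line. All reductions run in polynomial time. A problem is said to be in CLS if it reduces to a problem of that class; we never need an exact test of $\|x\|_p\le1$.

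## 2. The Complexity of Approximate Critical Points

### 2.1 $\varepsilon$-Critical Points on $\ell_p$ Balls

Take $g=\delta_{B_p}$ and $h(x)=\frac12\langle x,Qx\rangle+\langle b,x\rangle$ in (1.1). The exact form of PMDC is then
$$x_{k+1}=\operatorname{proj}_{B_p}\big(x_k+c_k\nabla h(x_k)\big),$$
and its goal is the following.

**Problem CRIT($p$).** Given a rational positive semidefinite matrix $Q$, a rational vector $b$ and a rational $\varepsilon>0$, all in binary, find a rational $\varepsilon$-critical point of $\delta_{B_p}-h$.

**Theorem 2.1.** *Let $p\in[1,\infty]$ be rational or infinite. If $p\in\{1,2\}$, then* CRIT($p$) *is solvable in polynomial time. Otherwise it is CLS-complete.*

Besides $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, we use three known hardness results.

**(A)** [14] Given a rational quadratic $\varphi$ and $\varepsilon_1>0$ in binary, it is CLS-hard to find $x\in[-1,1]^n$ such that $\partial_i\varphi(x)\ge-\varepsilon_1$ whenever $x_i<1$, and $\partial_i\varphi(x)\le\varepsilon_1$ whenever $x_i>-1$.

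**(B)** [6], see also [3]. Let $G(\xi,\zeta)$ be a quadratic polynomial on $[0,1]^d\times[0,1]^d$ with coefficients in $[-1,1]$, and let $\varepsilon_0$ be inverse polynomial. It is PPAD-hard to find $(\xi,\zeta)$ such that, for all $i$ and all $t\in[0,1]$,
$$-\partial_{\xi_i}G\cdot(t-\xi_i)\le\varepsilon_0,\qquad \partial_{\zeta_i}G\cdot(t-\zeta_i)\le\varepsilon_0.$$

**(C)** [17] Given Boolean circuits $S:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^m-1\}$, it is PLS-hard to find $s$ with $V(S(s))\le V(s)$.

We begin with the upper bounds. For a smooth function $H$ on a compact convex set $C$, let $\operatorname{gap}(x)=\max_{z\in C}\langle\nabla H(x),z-x\rangle$. If $H=h$, $C=B_p$, and $x\in C$ has $\operatorname{gap}(x)\le\varepsilon$, then $\nabla h(x)$ lies in (1.2). By convexity this holds at every $\varepsilon$-optimal point. For $p=1$ an optimal point is found among the $2n$ vertices, and for $p=2$ we use [25] or [7]. Membership in CLS follows from the next lemma.

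**Lemma 2.1.** *Let $C$ be $B_p$ or $B_p\times B_q$, and let $H$ be a rational quadratic. Finding a rational $x\in C$ with $\operatorname{gap}(x)\le\varepsilon$ is in CLS.*

*Proof.* Choose a rational $c>0$ with $c\|\nabla^2H\|\le1$ and put $\Pi(x)=\operatorname{proj}_C(x+c\nabla H(x))$. This map is 2-Lipschitz, and the ellipsoid method evaluates $\operatorname{proj}_C$ to polynomially many bits in polynomial time. For $x\in C$, the variational inequality of the projection gives
$$\operatorname{gap}(x)\le L\|\Pi(x)-x\|,\qquad H(\Pi(x))\ge H(x)+\tfrac1{2c}\|\Pi(x)-x\|^2.\tag{2.1}$$
Finding an approximate fixed point of $\Pi$ in $[-1,1]^n$ is a Brouwer problem and reduces to PPAD. We also obtain a PLS problem on a fine grid of $[-1,1]^n$: the value of $x$ is an approximation of $H(\operatorname{proj}_Cx)$, and its neighbour is a rounding of $\Pi(\operatorname{proj}_Cx)$.

With polynomially many bits of accuracy, (2.1) shows that a solution of either problem satisfies $\operatorname{gap}(\operatorname{proj}_Cx)\le\varepsilon/2$. We output a rational approximation of $\operatorname{proj}_Cx$, shrunk slightly towards the origin. The task of solving either one of the two problems is in $\mathrm{PPAD}\cap\mathrm{PLS}$. ∎

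The lower bounds use $\varepsilon$-criticality only through the following observation.

**Lemma 2.2.** *If $x$ solves* CRIT($p$), *there are $\hat x\in B_p$ and a normal vector $\hat w$ to $B_p$ at $\hat x$ such that*
$$\|\hat x-x\|\le\sqrt\varepsilon,\qquad\|\hat w-\nabla h(\hat x)\|\le2(1+\|Q\|)\sqrt\varepsilon.$$
*If $p>1$ and $\hat w\ne0$, then*
$$\hat x_j=\|\hat w\|_r^{1-r}\,\psi(\hat w_j)\quad\text{for all }j.\tag{2.2}$$

*Proof.* Let $w$ belong to (1.2). Since $w\in\partial_\varepsilon h(x)$, we have $\|w-\nabla h(x)\|^2\le2\varepsilon\|Q\|$. Apply the Brøndsted–Rockafellar theorem [10] to $w\in\partial_\varepsilon\delta_{B_p}(x)$. It gives $\hat w\in\partial\delta_{B_p}(\hat x)$ with both $\|\hat x-x\|$ and $\|\hat w-w\|$ at most $\sqrt\varepsilon$. The estimates follow, and (2.2) is the equality case of Hölder's inequality. ∎

### 2.2 Exponents between One and Two

In this part $1<p<2$, so $r>2$. In any number of variables, define
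$$K(z)=\kappa_0\sum_iz_i^4+2\kappa_1\sum_{i<j}z_i^2z_j^2,$$
where
$$\kappa_0=\frac{(r-1)(r+1)(2r-3)}{24},\qquad\kappa_1=\frac{(r-1)(3r-5)}8.$$
Then $K(z)\ge\kappa\|z\|^4$ with $\kappa=\min(\kappa_0,\kappa_1)>0$. This form will appear in the Taylor expansion of an $\ell_r$ norm.

**Lemma 2.3.** *Given a rational polynomial $C$ of degree at most three and $\eta>0$ in binary, it is CLS-hard to find $z$ with $\|\nabla(K-C)(z)\|\le\eta$.*

*Proof.* Take an instance of (A). Rescale it so that the absolute values of the coefficients of each $\partial_i\varphi$ sum to at most 1, and assume $\tau:=\varepsilon_1/2<1$.

*Step 1: replacing the box by repeated squaring.* We use chained Rosenbrock terms. Introduce variables $v_{ij}$ for $1\le i\le n$ and $0\le j\le k$, set $v_{i,k+1}=0$, and let
$$P(v)=\tau\varphi(v_{10},\dots,v_{n0})+\sum_i\sum_{j=0}^k(v_{ij}^2-v_{i,j+1})^2.$$
Suppose that $\|\nabla P(v)\|\le\eta_1$, where $\eta_1\le\tau$ will be chosen small after $k$. If $Z=\|v\|_\infty\ge2$, the derivative in a largest coordinate has modulus at least $4Z^3-6Z^2-Z>1$. Hence $Z<2$.

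Fix $i$, and write $z_j=v_{ij}$ and $\lambda_j=z_j^2-z_{j+1}$. Then $|\lambda_j|\le6$ and
$$|4z_0\lambda_0+\tau\partial_i\varphi|\le\eta_1,\qquad|\lambda_{j-1}-2z_j\lambda_j|\le\eta_1/2\quad(1\le j\le k).\tag{2.3}$$

First, $|z_0|<1+\tau$. Otherwise (2.3) gives $|\lambda_0|\le\tau$, hence $z_1\ge1+\tau$ and $|\lambda_1|\le\tau$. Continuing, we reach $z_{k+1}\ge1+\tau$, which is false.

Next put $e=5\cdot4^k\eta_1$ and assume $e\le1/4$. We have $\lambda_k\ge0$. Suppose $j\ge1$ and $\lambda_j\ge-e_j$ with $0\le e_j\le e$. By (2.3), $z_j(1+2\lambda_j)\ge z_{j-1}^2-\eta_1/2$. Thus $z_j\ge-\eta_1$ and $\lambda_{j-1}\ge-4e_j-13\eta_1$. Downward induction gives $\lambda_j\ge-e$ and $|z_{j+1}|\le z_j^2+e$ for all $j$.

If $|z_0|\le1-\tau$, it follows that $|z_k|\le\exp(-\tau2^k)+3^ke$. Moreover $|\lambda_0|\le4^k(z_k^2+\eta_1)$ by (2.3). We can therefore choose $k=O(\log(2/\tau))$, and then $\eta_1$ of polynomial length, so that $e\le\tau^2/16$ and so that $|z_0|\le1-\tau$ implies $|\lambda_0|\le\tau^2/8$.

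Now (2.3) gives $\partial_i\varphi\ge-\tau$ when $z_0<1-\tau$, and $\partial_i\varphi\le\tau$ when $z_0>-1+\tau$. Rounding to $\pm1$ every $v_{i0}$ of modulus at least $1-\tau$ yields a solution of (A).

*Step 2: prescribing the quartic part.* Relabel the variables as $v_a$. The quartic part of $P$ is $\sum_av_a^4$. Introduce variables $w_{ab}$ for $a<b$, put $d_{ab}=Mw_{ab}-v_av_b$ with $M\ge1$, and let
$$\tilde P(v,w)=\kappa_0P(v)+2\kappa_1\|d\|^2+K(w)+2\kappa_1\|v\|^2\|w\|^2.$$
The quartic part of $\tilde P$ is $K(v,w)$, so $\tilde P=K-C$ with $\deg C\le3$.

Suppose $\|\nabla\tilde P\|\le\eta\le1$. Differentiating in the direction $(v,2w)$ gives
$$\kappa_0\langle\nabla P(v),v\rangle+8\kappa_1\|d\|^2+8K(w)\le\|v\|+2\|w\|.$$
Hence $v,w,d$ are bounded by some $L$ independent of $M$. The definition of $d$ gives $\|w\|\le L/M$, and the derivatives in $w$ give $\|d\|\le L/M$. Consequently $\kappa_0\|\nabla P(v)\|\le\eta+L/M$. This is at most $\kappa_0\eta_1$ for suitable $M$ and $\eta$ of polynomial length. ∎

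To place this polynomial inside an $\ell_r$ norm, we must exclude critical points far from the point of expansion. The next inequality does so. It is a differential relative of Bonami's hypercontractive inequality [8], and it holds on sample spaces of polynomial size.

**Lemma 2.4.** *There is an integer $k\ge4$, depending only on $r$, with the following property. Let $\xi\in\{-1,1\}^n$ have $k$-wise independent uniform coordinates, and let $N(v)=(\mathbb E|1+\langle\xi,v\rangle|^r)^{1/r}$. Then, for all $v$,*
$$\langle\nabla N(v),v\rangle\le(r-1)\|v\|^2-\tfrac18\min(\|v\|^2,\|v\|^4).\tag{2.4}$$

*Proof.* Put $X=\langle\xi,v\rangle$. The left side of (2.4) is $D=N^{1-r}\,\mathbb E[X\psi(1+X)]$. Since $r>2$, we have $N\ge(1+\|v\|^2)^{1/2}$.

Suppose first that the coordinates are fully independent. Let $X_i=X-v_i\xi_i$, and let $U$ be independent of $\xi$ and uniform on $[-1,1]$. Then
$$\mathbb E[v_i\xi_i\psi(1+X)]=(r-1)v_i^2\,\mathbb E|1+X_i+v_iU|^{r-2}\le(r-1)v_i^2N^{r-2}.$$
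Here we used Hölder's inequality and the bound $\mathbb E|1+X_i+v_iU|^r\le N^r$, which follows from convexity. The value $D'$ of $D$ in the fully independent case therefore satisfies
$$D'\le\frac{(r-1)\|v\|^2}{(1+\|v\|^2)^{1/2}}\le(r-1)\|v\|^2-\tfrac14\min(\|v\|^2,\|v\|^4).$$

Now fix an even $k_0\ge r+6$ and let $k\ge k_0$. The first $k$ moments of $X$ are those of the fully independent sum $X'$. In particular $\mathbb E|X|^s=O(\|v\|^s)$ for $1\le s\le k_0$, uniformly in $n$ and $k$.

On the whole line, $|1+t|^r$ and $t\psi(1+t)$ differ from their Taylor polynomials of degree four by $O(|t|^5+|t|^{k_0})$. Thus $D-D'=O(\|v\|^5)$ for $\|v\|\le1$, which proves (2.4) for $\|v\|\le t_0$. Hölder's inequality gives $D\le(\mathbb E|X|^r)^{1/r}=O(\|v\|)$, which proves (2.4) for $\|v\|\ge t_1$. The positive constants $t_0,t_1$ depend only on $r$.

It remains to show that $D-D'\to0$ as $k\to\infty$, uniformly in $n$, in the distribution and in $\|v\|\le t_1$. If this fails, take a sequence of counterexamples with $k\to\infty$ and $|D-D'|$ bounded below. Along a subsequence, both $X$ and $X'$ converge in law. The two limits have the same moments, and their even moments are bounded by those of a Gaussian of variance $t_1^2$. By Carleman's criterion the limits coincide. Uniform integrability then gives $D-D'\to0$, a contradiction. ∎

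**Proposition 2.1.** CRIT($p$) *is CLS-hard for rational $1<p<2$.*

*Proof.* Take an instance of Lemma 2.3 in $n$ variables, and write $C=C_1+C_2+C_3$ in homogeneous parts, dropping the constant. The identity
$$24abc=(a+b+c)^3+(a-b-c)^3+(-a+b-c)^3+(-a-b+c)^3,$$
applied to each monomial, gives polynomially many rational vectors $a_j$ such that
$$\sum_ja_j=0,\qquad\frac{(r-1)(r-2)}6\sum_j\langle a_j,v\rangle^3=C_3(v).$$
This is the step that is impossible for $p=2$.

Let $\Omega\subset\{-1,1\}^n$ be an explicit $k$-wise independent multiset whose size is a power of two and is $O(n^k)$ [1]. By repeating its points a bounded number of times, we make $|\Omega|^{1/r}$ rational. Let $\rho$ be a small power of two with $\rho^{1/r}$ rational. All bounds $L$ below are independent of $\rho$. Define
$$\Phi(v)=\big(N(v)^r+\rho S(v)\big)^{1/r},\qquad S(v)=\sum_j|1+\langle a_j,v\rangle|^r.$$
Then $\Phi(v)=\|\beta+Av\|_r\ge1$ for a rational vector $\beta$ and a rational matrix $A$ of polynomial size.

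As a function of $(v,\rho)$, $\Phi$ is analytic on a ball of radius $1/L$ about the origin, where its derivatives of order at most five are bounded by $L$. The first four moments of $X$ are $0$, $\|v\|^2$, $0$ and $3\|v\|^4-2\sum v_i^4$. By the binomial series, the Taylor polynomial of $\Phi$ of total degree four is, up to terms independent of $v$,
$$\tfrac12\langle v,P_\rho v\rangle+\rho C_3(v)-K(v),\qquad P_\rho=(r-1)I+\rho P_1+\rho^2P_2.$$
The matrices $P_1,P_2$ are rational and computable in polynomial time. Put
$$R(v)=\tfrac12\langle v,P_\rho v\rangle-\rho^2C_2(v)-\rho^3C_1(v).$$
For $\|v\|,\rho\le1/L$ we obtain
$$\big\|\nabla(\Phi-R)(v)-\rho^3\nabla(C-K)(v/\rho)\big\|\le L(\|v\|+\rho)^4.\tag{2.5}$$

For small $\rho$ the quadratic $R$ is strongly convex. Our instance of CRIT($p$) is the convex quadratic
$$h(x)=\langle\beta,x\rangle+R^*(A^{\mathsf T}x).$$
Let $x$ be $\varepsilon$-critical, take $\hat x,\hat w$ from Lemma 2.2, and put $v=\nabla R^*(A^{\mathsf T}\hat x)$. Then $\nabla h(\hat x)=\beta+Av$ and $\nabla R(v)=A^{\mathsf T}\hat x$. By (2.2), $\hat x$ is the gradient of $\|\cdot\|_r$ at $\hat w$. The Hessian of this norm is bounded on $\{\|w\|_r\ge1/2\}$. So we can choose $\varepsilon$ such that
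$$\|\nabla(\Phi-R)(v)\|\le L\sqrt\varepsilon\le\rho^4.\tag{2.6}$$

We first locate $v$. The functions $N^r$ and $S$ are convex and minimal at $0$, and $\langle\nabla S(v),v\rangle\le L\|v\|^2(1+\|v\|)^{r-2}$. Since $\Phi\ge N\ge(1+\|v\|^2)^{1/2}$, we have everywhere
$$\langle\nabla\Phi(v),v\rangle\le\langle\nabla N(v),v\rangle+L\rho\|v\|^2.$$
Combining this with (2.4) and (2.6) gives
$$\min(\|v\|^2,\|v\|^4)\le L\rho(\|v\|^2+\|v\|).$$
For small $\rho$ this forces $\|v\|^3\le L\rho$, so (2.5) applies. With $z=v/\rho$, it gives
$$\|\nabla(K-C)(z)\|\le L\rho(1+\|z\|)^4=L(\rho+\|v\|)(1+\|z\|)^3.\tag{2.7}$$
Now $\|\nabla K(z)\|\ge4\kappa\|z\|^3$ and $\|\nabla C(z)\|\le L(1+\|z\|)^2$, while the factor $L(\rho+\|v\|)$ is at most $\kappa/4$ for small $\rho$. Hence $\|z\|\le L$, and (2.7) becomes $\|\nabla(K-C)(z)\|\le L\rho$.

The rational point $\nabla R^*(A^{\mathsf T}x)/\rho$ is within $L\rho^3$ of $z$. It solves the given instance once $L\rho\le\eta$. All conditions on $\rho$ and $\varepsilon$ can be met with polynomially many bits. ∎

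### 2.3 A Hard Problem with Relative Errors

A *graded problem* consists of a rational polynomial $F$ on $[0,1]^n$, positive rational weights $\sigma_i$ in binary, and positive integers $\Gamma$ and $1/\delta$ in unary. We require that the absolute values of the coefficients of $\partial_iF$ sum to at most $\Gamma\sigma_i$. A solution is a point $y$ such that, for all $i$,
$$y_i<1\ \Rightarrow\ \partial_iF(y)\le\delta\sigma_i,\qquad y_i>0\ \Rightarrow\ \partial_iF(y)\ge-\delta\sigma_i.\tag{2.8}$$
We then say that $y_i$ is *stationary within* $\delta\sigma_i$. Replacing $[0,1]$ by $[0,2]$ or $[-1,1]$ changes $\Gamma$ and $\delta$ only by constant factors when the degree is bounded.

**Proposition 2.2.** *The graded problem is CLS-hard for quadratic $F$.*

As in [4, 13], it suffices to take an instance of (B) and an instance of (C), and to build a problem whose every solution solves one of the two. Decreasing weights let a circuit pass information from large scales to small ones [19]. We need a device that passes it in the opposite direction.

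Let $I$ be a finite set, partitioned into nonempty groups $I_1,\dots,I_\nu$ of at most four elements. Let $j\sim k$ be a symmetric *conflict* relation between distinct elements, which holds within every group. A *word* is a conflict-free set with one element in each group; we identify it with its indicator vector. Given a *mask* $\chi\in\{0,1\}^I$, a word is *admissible* if it avoids the support of $\chi$. In the spirit of Motzkin and Straus [20], we detect words by the form
$$\Theta(z,a)=\sum_{g=1}^\nu\Delta_g^2+\sum_{\{j,k\}:\,j\sim k}z_jz_k,\qquad\Delta_g=\sum_{j\in I_g}z_j-a.$$

A *stage* has inputs $u,\chi\in[0,1]^I$, an output $u'\in[0,1]^I$, and $d$ cells, where $d$ is the dimension in (B). Cell $i$ has variables $z^i\in[0,2]^I$, $o^i,\pi^i\in[0,1]^I$ and $a_i,b_i,s_i,t_i,\zeta_i\in[0,1]$. We use the abbreviations
$$m_i=\sum_j(1-u_j)z^i_j,\qquad\xi_i=16m_i-2.$$
The polynomial of the stage, of degree at most four, is
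$$\begin{aligned}E={}&\sum_i\Big[a_i+Hb_i\big(a_i-\tfrac25\big)-M\Theta(z^i,a_i)-M'\langle\chi,z^i\rangle\Big]\\&+A\Big[G(\xi,\zeta)+W\sum_i\big(s_i(\xi_i-1)-t_i\xi_i\big)\Big]+H^3\sum_{i,j}o^i_j\big(z^i_j-\tfrac34\big)\\&+H^2\sum_{i,j}\pi^i_j\Big(o^i_j-\sum_{i'<i}\sum_{k\in I_1}o^{i'}_k-\tfrac12\Big)+H\sum_ju'_j\Big(\sum_i\pi^i_j-\tfrac12\Big).\end{aligned}$$
Here $A=\lceil2/\varepsilon_0\rceil$, the integer $W$ bounds every $1+|\partial_{\xi_i}G|$ on the whole range of the variables, and $H=512d|I|AW$. The integers $M$, $M'$ and $1/\delta$ are taken sufficiently large, in this order. The proof below shows that all these constants can be polynomially bounded. Put
$$\mu_i=16A\big(\partial_{\xi_i}G+W(s_i-t_i)\big).$$
Everywhere on the domain,
$$|\mu_i|\le32AW,\qquad|\partial E/\partial u_j|\le64dAW\le H/8.\tag{2.9}$$

**Lemma 2.5.** *Suppose that $\chi$ is binary, that all cell variables are stationary for $E$ within $\delta$, and that the outputs are stationary within $H/3$.*

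(i) *For any $u\in[0,1]^I$, the output $u'$ is zero or an admissible word.*

(ii) *If $u$ is an admissible word and $u'=0$, then $(\operatorname{proj}_{[0,1]^d}\xi,\zeta)$ solves* (B).

*Proof.* Fix a cell and omit its index. For $j\in I_g$,
$$\partial_aE=1+Hb+2M\sum_{g'}\Delta_{g'},$$
$$\partial_jE:=\partial_{z_j}E=-2M\Delta_g-M\sum_{k\sim j}z_k-M'\chi_j+\mu(1-u_j)+H^3o_j.$$
For large $M'$, $\chi_j=1$ forces $z_j=0$. Multiplying the lower bounds in (2.8) by $a$ and by the $z_j$, and adding, we obtain
$$2M\Theta\le(1+Hb)a+\mu m+H^3\langle o,z\rangle+(2|I|+1)\delta.\tag{2.10}$$
Put $a_*=1/(32\nu)$ and $\eta=a_*/(16|I|)$. For large $M$, (2.10) gives $\Theta\le\eta^2$. In particular $z_j\le a+\eta<2$.

*If $a\ge a_*$, the support of $z$ is an admissible word $w$.* Indeed, each group contains a coordinate of size at least $a_*/8$. Choose one and call it the leader. Any coordinate in conflict with a leader is at most $8\eta^2/a_*\le\eta$. So the leaders form an admissible word $w$, and all other coordinates are at most $\eta$. If $j\notin w$ had $z_j>0$, comparison with the leader $k$ of its group would give
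$$-2\delta\le\partial_jE-\partial_kE\le-Ma_*/8+M|I|\eta+32AW+H^3.$$
This is false for large $M$, which proves the claim.

Thus $|z_k-a|\le\eta$ on $w$. If moreover $a<1$, then $a$ and the $z_k$ with $k\in w$ are interior. Adding their derivatives gives
$$\Big|1+Hb+c\mu+H^3\sum_{k\in w}o_k\Big|\le(\nu+1)\delta\le\tfrac12,\qquad c=\sum_{k\in w}(1-u_k).\tag{2.11}$$

(i) If $1/2\le a<1$, then $b=1$, and (2.11) contradicts $H\ge32\nu AW$. So either $a=1$ or $a<1/2$. In both cases $|z_j-3/4|\ge1/5$ for all $j$. The other terms in $\partial E/\partial o_j$ total at most $H^2d|I|$ in modulus. Hence $o=w$ if $a=1$, and $o=0$ otherwise.

The brackets multiplying $\pi^i_j$ now have modulus at least $1/2$, so their signs determine $\pi^i_j\in\{0,1\}$. The same then holds for $u'_j$. Therefore $u'$ is the word of the first cell with $a_i=1$, and is zero if there is no such cell.

(ii) Every cell now has $a<1/2$ and $o=0$. Stationarity of $s$ and $t$ gives
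$$s=\begin{cases}1&\text{if }\xi>1+\delta,\\0&\text{if }\xi<1-\delta,\end{cases}\qquad t=\begin{cases}1&\text{if }\xi<-\delta,\\0&\text{if }\xi>\delta.\end{cases}\tag{2.12}$$
Thus $\mu\le-16$ if $m\le1/16$, and $\mu>0$ if $m\ge1/4$. If $a\ge1/3$, then either $c=0$ or $m\ge a-\eta\ge1/4$, and both cases contradict (2.11). So $a<1/3$ and $b=0$.

We claim that $\mu>-4$. Suppose not. Every element in conflict with an element of $u$ lies outside $u$. Adding the upper bounds for $\partial_aE$ and for $\partial_kE$, $k\in u$, therefore gives $1-M\nu m\le1/2$. Hence $m\ge1/(2M\nu)$.

Choose $j\notin u$ with $z_j>0$, and let $k\in u$ lie in the same group $I_g$. From $\partial_jE\ge-\delta$ we get $z_k\le-2\Delta_g$. From $\partial_kE\le\delta$ we get $-2\Delta_g\le m+\delta$. Consequently
$$a\le z_k+m-\Delta_g\le\tfrac52m+\tfrac32\delta.$$
Now (2.10) gives $\frac32m\le(2|I|+3)\delta$. For small $\delta$ this contradicts the lower bound on $m$, and the claim follows.

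It follows that $m>1/16$. Since $m\le\nu(a+\eta)$, we have $a\ge a_*$. So (2.11) holds, with $c\ge1$ because $m>0$, and it gives $|\mu|\le3/2$. In every cell, therefore,
$$|\partial_{\xi_i}G+W(s_i-t_i)|\le1/(2A).$$
By (2.12), $\xi_i\in[-\delta,1+\delta]$. Also $\partial_{\xi_i}G\le1/(2A)$ if $\xi_i>\delta$, and $\partial_{\xi_i}G\ge-1/(2A)$ if $\xi_i<1-\delta$. Each $\zeta_i$ is stationary for $G$ within $\delta$. The first and second derivatives of $G$ are polynomially bounded, so for small $\delta$ the projected point solves (B). ∎

*Proof of Proposition 2.2.* We use binary search with counterexamples, an idea related to the characterization of PLS by Buss and Krajíček [11]. From now on $m$ is the number of output bits of $V$ in (C).

*Step 1: the words.* Take a circuit of NOR gates that tests $V(s)\ge\theta$ on input $(s,\theta)$. Each input bit gives a group consisting of its two values. Each gate gives a group consisting of the consistent assignments to its wires; at the final gate we keep only those with output 1. Two elements conflict if they give different values to some wire. Words then correspond to pairs $(s,\theta)$ with $V(s)\ge\theta$, and a mask can prescribe $\theta$.

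*Step 2: the network.* A *tower* is a chain of stages $0,\dots,T$ with a common mask, in which the output of each stage is the input $u$ of the next. We use $m$ towers. Start with $\tau_0=0$ and $s^0=0$. For $\ell=1,\dots,m$, a NOR circuit computes $\theta_\ell=\tau_{\ell-1}+2^{m-\ell}$ and the mask prescribing $\theta_\ell$ in tower $\ell$. Another circuit reads the last output of this tower.

- If the output is the word of a pair $(s,\theta_\ell)$, the circuit sets $(\tau_\ell,s^\ell)=(\theta_\ell,s)$.
- If the output is zero, it sets $(\tau_\ell,s^\ell)=(\tau_{\ell-1},s^{\ell-1})$.

A final circuit supplies the input $u$ of stage 0 in each tower $\ell$. This input is the word of $(S(s^m),\theta_\ell)$ if $V(S(s^m))\ge\theta_\ell$, and zero otherwise.

A NOR gate $y$ with inputs $y',y''$, which may be constants, has the polynomial $y(1-2y'-2y'')$. Let $\Gamma_0$ bound the coefficient sums of all partial derivatives of the gate and stage polynomials. Number the gates and towers $1,\dots,n_0$ in the order of the computation, and let $R$ be the least power of two with $R\ge12n_0\Gamma_0$. Put $T=n_0\log_2R$. A gate numbered $k$ has weight $R^{-k}$. Stage $t$ of a tower numbered $k$ has weight $R^{-k}2^{t-T}$. Let $F$ be the weighted sum of all the polynomials, and give each variable the weight of the gate or stage that produces it.

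Consider a gate numbered $k$, or a last output of a tower numbered $k$. It is used only by later objects and by stages of index 0. These contribute at most $3n_0\Gamma_0R^{-k-1}\le R^{-k}/4$ to the coefficient sum of its derivative. Any other stage output is used only by the next stage, whose weight is twice its own. By (2.9), that stage contributes to the derivative at most $H/4$ times the weight of the output. Thus $F$ is graded with $\Gamma=O(\Gamma_0)$. At a solution, every gate with binary inputs takes its correct binary value, and every stage satisfies the stationarity assumptions of Lemma 2.5.

*Step 3: decoding.* Part (i) of Lemma 2.5 makes no assumption on $u$. Induction along the numbering therefore shows that all gates are correct and that every stage output is zero or an admissible word. In particular $V(s^m)\ge\tau_m$.

If $s^m$ does not solve (C), then $V(S(s^m))\ge\tau_m+1$. So $\tau_m<2^m-1$, and some tower has last output zero. For the last such tower $\ell$, we have $\theta_\ell=\tau_m+1$. Its first input is therefore an admissible word. Hence one of its stages has an admissible input and output zero, and that stage solves (B) by Lemma 2.5(ii). This proves hardness in degree four.

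*Step 4: lowering the degree.* We approximate derivatives by step functions, as in [6]. By polarization, each monomial of degree $k\in\{3,4\}$ is a sum of boundedly many terms $c\,t^k$. Here $t$ is a sum of at most four of its variables, and $|c|$ is at most the modulus of its coefficient. Write
$$c\,t^k=|c|\big(\phi(t)-100t^2\big).$$
Then $\phi'(0)=0$ and $0<\phi''<400$ on $[0,4]$. For an integer $J$, put $t_l=4l/J$ and $d_l=\phi'(t_l)-\phi'(t_{l-1})$. Replace $\phi(t)$ by
$$\sum_{l=1}^Jd_l\,e_l\,(t-t_l),$$
where $e_l\in[0,1]$ is a new variable of weight $|c|d_l$. The new polynomial is quadratic and graded, with constant $O(\Gamma)$.

At a solution with tolerance $1/J$, we have $e_l=1$ for $t_l<t-1/J$ and $e_l=0$ for $t_l>t+1/J$. Hence $\sum_ld_le_l=\phi'(t)+O(1/J)$. The derivative in each old variable $y_i$ thus changes by $O(\Gamma\sigma_i/J)$. Taking $J$ to be a large constant multiple of $\Gamma/\delta$ completes the reduction. ∎

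### 2.4 Exponents Larger than Two

In this part $2<p\le\infty$, so $\alpha=r-1\in[0,1)$. Implied constants depend only on $p$. Let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-\theta^2)^{-\alpha/2}$. Averaging translates of $\psi$ against $\mu$ gives a function that is exactly linear on $[-1,1]$ and sublinear outside.

**Lemma 2.6.** *There are constants $c_\alpha,c'>0$ such that $T(t)=c_\alpha^{-1}\int\psi(t-\theta)\,d\mu(\theta)$ is odd and nondecreasing, satisfies $|T(t)|\le|t|$, equals $t$ on $[-1,1]$, and obeys*
$$T(t)\le(1-c'\tau^2)\,t\qquad\text{for }0<\tau\le1,\ t\ge1+\tau.\tag{2.13}$$

*Proof.* For $\alpha=0$, take $c_\alpha=1$; then $T$ is the projection onto $[-1,1]$. For $\alpha>0$, we use the identity of Pólya and Szegő [23],
$$\int_{-1}^1|t-\theta|^{\alpha-1}(1-\theta^2)^{-\alpha/2}\,d\theta=\frac\pi{\sin(\pi\alpha/2)}\qquad(|t|\le1).$$
It shows that $T'$ is constant on $[-1,1]$, and we choose $c_\alpha$ to make this constant 1. For $t>1$,
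$$T''(t)=-\alpha(1-\alpha)c_\alpha^{-1}\int(t-\theta)^{\alpha-2}\,d\mu(\theta),$$
which is negative, and bounded away from zero on $(1,2]$. Thus $t-T(t)$ is convex on $[0,\infty)$, vanishes on $[0,1]$, and is at least a constant times $\tau^2$ at $1+\tau$. Its quotient by $t$ is nondecreasing, which gives (2.13). ∎

**Proposition 2.3.** CRIT($p$) *is CLS-hard for rational $p>2$ and for $p=\infty$.*

*Proof.* Take a quadratic graded problem on $[-1,1]^n$. On all of $\mathbb R^n$, the function $\partial_iF$ is $\Gamma\sigma_i$-Lipschitz for $\|\cdot\|_\infty$, and $|\partial_iF(y)|\le\Gamma\sigma_i\max(1,\|y\|_\infty)$.

Put $\tau=\delta/(4\Gamma)$. Let the integer $\Lambda$ be a large constant multiple of $\Gamma/\tau^2$, and the integer $m$ a large constant multiple of $\Lambda/\delta$. Set $s_i=\Lambda\sigma_i$. Multiplying $F$ and all the weights by a common factor, we may assume that $\sum_is_i\le1/m$.

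Divide $[-1,1]$ into consecutive intervals of $\mu$-measure $1/m$. Let $\theta_l$ be a rational number within $m^{-3}$ of the $\mu$-median of the $l$-th interval. An interval of length $e$ has measure $O(\sqrt e)$, so every number within $m^{-3}$ of $\theta_l$ is interior to the $l$-th interval. Choose rational $\gamma_i>0$ with
$$m\,c_\alpha\gamma_i^rs_i^\alpha=1+O(1/m).\tag{2.14}$$
These numbers can be computed in polynomial time.

Our variables are $x_0$ and $x_{il}$, for $1\le i\le n$ and $1\le l\le m$. Write $y_i(x)=\gamma_i\sum_lx_{il}$, and let
$$h(x)=x_0+F(y(x))+\sum_is_i\Big(\tfrac12y_i(x)^2-\gamma_i\sum_l\theta_lx_{il}\Big).$$
Since $\Lambda\ge\Gamma$, the function $F(y)+\frac12\sum s_iy_i^2$ is convex by diagonal dominance. So $h$ is a convex quadratic.

Let $x$ be $\varepsilon$-critical, take $\hat x,\hat w$ from Lemma 2.2, and put
$$y=y(\hat x),\qquad t_i=y_i+\partial_iF(y)/s_i.\tag{2.15}$$
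We choose $\varepsilon$, of polynomial length, so small that $\|y(x)-y\|_\infty\le\tau/4$, $|\hat w_0-1|\le1/m$, and
$$\hat w_{il}=\gamma_is_i(t_i-\theta_{il})\quad\text{with }|\theta_{il}-\theta_l|\le m^{-3}.$$
For every real $t$, the function $\theta\mapsto\psi(t-\theta)$ is monotone on $[-1,1]$, with total variation at most 2. The average of its values at $\theta_{i1},\dots,\theta_{im}$ is therefore within $2/m$ of $c_\alpha T(t)$. Put $\lambda=\|\hat w\|_r^{-\alpha}$, so that $\lambda\le1+O(1/m)$. By (2.2) and (2.14),
$$y_i=\lambda\big(1+O(1/m)\big)\big(T(t_i)+O(1/m)\big).\tag{2.16}$$

If $t^*=\|t\|_\infty$ were at least $1+\tau$, then (2.13), (2.15) and (2.16) would give
$$t^*\le\big(1-c'\tau^2+O(1/m+\Gamma/\Lambda)\big)t^*<t^*.$$
Hence $\|t\|_\infty<1+\tau$. By (2.14) we have $(\gamma_is_i)^r=O(s_i/m)$, and so
$$\|\hat w\|_r^r=|\hat w_0|^r+O\Big(\sum_is_i\Big)=1+O(1/m).$$
Now (2.16) reads $y_i=T(t_i)+O(1/m)$. In particular $|y_i|\le1+2\tau$, and
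$$\partial_iF(y)/\sigma_i=\Lambda\big(t_i-T(t_i)\big)+O(\Lambda/m).$$
If $y_i<1-\tau/2$, then $t_i<1$ and $t_i-T(t_i)\le0$. Thus $\partial_iF(y)\le\delta\sigma_i/2$. Symmetrically, $y_i>-1+\tau/2$ implies $\partial_iF(y)\ge-\delta\sigma_i/2$.

Finally, replace by its sign each coordinate of $y(x)$ of modulus at least $1-\tau$. The resulting point lies in $[-1,1]^n$ and is within $2\tau$ of $y$. This changes $\partial_iF$ by at most $2\tau\Gamma\sigma_i=\delta\sigma_i/2$, so the point solves the graded problem. Proposition 2.2 concludes the proof. ∎

Propositions 2.1 and 2.3 complete the proof of Theorem 2.1.

**Remark 2.1.** The theorem remains true for positive definite $Q$, because adding $\varepsilon I$ to $Q$ only adds a negligible term to the error in Lemma 2.2. The linear term cannot be omitted, since the origin would then be critical. The binary encoding also matters: by (2.1), PMDC with a suitable constant step needs a number of iterations polynomial in $n$, $1/\varepsilon$ and the magnitude of the data.

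### 2.5 The Case of Two Norms

We now let $h$ be a norm of an affine map plus a linear term. For $q\in[1,\infty]$ with conjugate exponent $s$, put
$$H(x,y)=\langle y,Ax+b\rangle+\langle c,x\rangle,\qquad h(x)=\max_{y\in B_q}H(x,y)=\|Ax+b\|_s+\langle c,x\rangle.$$

**Problem CRIT($p,q$).** Given rational $A,b,c$ and $\varepsilon>0$ in binary, find a rational pair $(x,y)\in B_p\times B_q$ such that changing only $x$, or only $y$, within its ball cannot increase $H$ by more than $\varepsilon$.

For such a pair, $w=A^{\mathsf T}y+c$ lies in (1.2) with $g=\delta_{B_p}$. So $x$ and $w$ are $\varepsilon$-critical for the two problems in (1.1).

**Theorem 2.2.** *Let $p,q\in[1,\infty]$ be rational or infinite. If $p=1$, or $q=1$, or $p=q=2$, then* CRIT($p,q$) *is solvable in polynomial time. Otherwise it is CLS-complete.*

*Proof.* Membership in CLS is Lemma 2.1. Every $\varepsilon$-optimal pair is a solution. If one exponent is 1, we find such a pair by trying the vertices of that ball. If $p=q=2$, we add the redundant constraint $\|x\|^2+\|y\|^2\le2$ and apply Bienstock's theorem [7]: a quadratic program with a fixed number of quadratic constraints, one of them strictly convex, can be solved to accuracy $\varepsilon$ in time polynomial in its size and $\log(1/\varepsilon)$. A slight shrinking makes the result feasible.

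The problem is symmetric in $p$ and $q$. In the remaining cases we may therefore assume either that $p\notin\{1,2\}$ and $1<q<\infty$, or that $p=q=\infty$. We reduce from CRIT($p$), with objective $h_0(x)=\frac12\langle x,Qx\rangle+\langle b_0,x\rangle$.

In the first case, write $Q=U^{\mathsf T}U$ with $U$ rational and having $m$ rows. To do so, diagonalize the form over $\mathbb Q$ and use binary expansions to write each diagonal entry as a sum of rational squares. Add zero rows so that $\kappa=2(s-1)(2m)^{1/s-1}$ is rational. For a small rational $\eta>0$, put
$$\ell(x)=(\mathbf 1+\eta Ux,\ \mathbf 1-\eta Ux),\qquad H(x,y)=\langle y,\ell(x)\rangle+\kappa\eta^2\langle b_0,x\rangle,$$
and ask for accuracy $\eta^6$.

The norm $\|\cdot\|_s$ is analytic near $(\mathbf 1,\mathbf 1)$. By Taylor's formula, the gradient of $\|\ell(x)\|_s$ on $B_p$ is within $L\eta^3$ of $\kappa\eta^2Qx$. By [10], the vector $y$ of a solution is within $L\eta^3$ of the gradient of $\|\cdot\|_s$ at $\ell(x)$. Hence $\nabla_xH(x,y)$ is within $L\eta^3$ of $\kappa\eta^2\nabla h_0(x)$. The gap of $h_0$ at $x$ is thus at most $L\eta$, which is as small as required for some $\eta$ of polynomial length.

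For $p=q=\infty$ we use Konno's symmetrization [18], namely $H(x,y)=\langle x,Qy\rangle+\langle b_0,x+y\rangle$. At a solution with accuracy $\eta^2$, replace $x$ by $y$, and separately $y$ by $x$. Adding the two resulting inequalities gives $\langle x-y,Q(x-y)\rangle\le2\eta^2$. So $\|Qx-Qy\|\le L\eta$, and the gap of $h_0$ at $x$ is again at most $L\eta$. ∎

**Conclusion.** Among the $\ell_p$ balls with rational or infinite $p>1$, the Euclidean ball of the eigenvalue example in [21] is the only one on which critical points of convex quadratic maximization problems can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, unless all of CLS is solvable in polynomial time. The obstruction applies to every algorithm, including bundle and quasi-Newton versions of PMDC. It is already present under the single constraint $\sum_ix_i^4\le1$. Our results concern the worst case. They leave open the complexity for randomly perturbed data, and that of nontrivial critical points in the homogeneous problem.
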